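# A Depth Horizon for Hyperbolic Latent Position Models with Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hyperbolic embedding of bipartite data, distance from the root is read as depth in a hierarchy. In the HELPI model of You (2026), free row and column effects absorb the leading effect of depth. We determine how much information remains. For an $n\times m$ array with $n\ge m$, there is a horizon at depth $\kappa^{-1}\log(m/\log n)$. Here $\kappa=\min(4,p-1+\lambda)$ for the logistic link and $\kappa=4$ for the probit link, where $p$ is the latent dimension and $\lambda$ is the hierarchy coefficient. When the outer layers are well spread, one estimator recovers the depth of every node inside the horizon, up to the choice of root, however far the hierarchy extends. Its error at each depth is minimax optimal, apart from a factor of the square root of the depth when $p-1+\lambda=4$. Beyond the horizon, uniform recovery is impossible even if all other parameters are known. Consequently, a hierarchy with one node per unit volume is recoverable if and only if $p\ge6$. For square arrays with $\kappa=4$, finite depth remains collectively detectable up to twice the horizon, and no further.

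## 1 Introduction

A binary array $Y\in\{0,1\}^{n\times m}$ may record which students solve which exercises, or which legislators support which bills. When rows and columns are embedded in hyperbolic space, the fitted picture is read as a hierarchy. Direction gives the branch, and distance from the root separates general objects from specialized ones. A node near the root, however, is also close to everything and has many links. It is therefore unclear whether the radial coordinate measures anything other than popularity.

You (2026) made this difficulty precise. The HELPI model gives every node a free main effect and uses the predictor
$$
\eta_{ij}=\alpha_i+\beta_j+\lambda G_{ij},\qquad
G_{ij}=\tfrac12\{d(o,z_i)+d(o,w_j)-d(z_i,w_j)\}.
$$
This is a latent distance model whose radial terms have been moved into the main effects. You accordingly takes the doubly centered matrix $\lambda G$ as the geometric target and proves posterior contraction for it when depth is bounded. On a tree, the depth of a leaf is indeed lost, because lengthening its last edge changes no $G_{ij}$.

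Hyperbolic space is only approximately a tree, and the discrepancy carries information. We show that the minimax error for the depths of the nodes at distance $r$ from the root is of order
$$
e^{\kappa r/2}\sqrt{\log n/m}
$$
until this quantity reaches one. Past that point, depths cannot be recovered uniformly. For the logistic link, $\kappa=\min(4,p-1+\lambda)$ has two regimes. If $p-1+\lambda<4$, depth is learned from rare missing links between close relatives. If $p-1+\lambda>4$, it is learned from a faint influence on many distant nodes. Depth and popularity can thus be separated, but only down to a specific level.

Section 2 reviews earlier work and the required geometry. Sections 3 through 6 present the model, the information in depth, the estimator, and the main theorems. Section 7 discusses limitations. The supplementary material contains all proofs.

## 2 Background

### 2.1 Related work

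Hyperbolic random graphs tie the radial coordinate to expected degree (Krioukov et al., 2010; Papadopoulos et al., 2012), while hierarchical embeddings interpret it as generality (Nickel and Kiela, 2017). Li, Xu, and Zhu (2023) obtain consistency rates for positions and curvature with bounded distances and no node effects. Lubold, Chandrasekhar, and McCormick (2023) allow node effects but target the geometry rather than individual positions. Papamichalis and Ruane (2026) study local identification in anisotropic geometries. Rawal and Vishwanath (2026) give minimax rates for supervised learning from a given hyperbolic embedding. These results do not address depth under free main effects, or how its accuracy deteriorates as the hierarchy grows.

Our proofs draw on rigidity theory. Euclidean distances known up to additive offsets are studied by Cros et al. (2024). Bipartite frameworks lying on a quadric are infinitesimally flexible (Bolker and Roth, 1980; Whiteley, 1984). The finite form of this flexibility is Ivory's theorem, which Stachel and Wallner (2004) express through self-adjoint maps. A deep hierarchy lies close to such a quadric, and this is the main obstacle below. We overcome it with sample splitting and projected scores, ideas from semiparametric estimation (Bickel et al., 1993). Our pilot uses a standard likelihood-ratio bound (Wong and Shen, 1995) on all subarrays at once.

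### 2.2 Hyperbolic geometry and the Lorentz cone

For $V=(V_0,\vec V)\in\mathbb R^{p+1}$, put
$$
[V,V']=V_0V'_0-\vec V\cdot\vec V',\qquad Q(V)=[V,V],\qquad \mathcal C=\{V:Q(V)\ge0,\ V_0\ge0\}.
$$
Then $\mathbb H^p=\{V\in\mathcal C:Q(V)=1\}$ and $\cosh d(z,w)=[z,w]$. The point $(\cosh r,u\sinh r)$ has *depth* $r$ and unit *direction* $u$ relative to the root $o=(1,0)$.

For $Z,W\in\mathcal C$, write
$$
B=[Z,W],\qquad S=Q(Z)Q(W),\qquad E(Z,W)=B+\sqrt{B^2-S}.
$$
With the convention $0/0=0$,
$$
B\le E\le2B,\qquad S\le E^2,\qquad E+S/E=2B. \tag{1}
$$
The function $E$ is homogeneous of degree one in each argument and equals $e^{d}$ on $\mathbb H^p$. It is invariant under the *gauge transformations* $(Z,W)\mapsto(\ell gZ,\ell^{-1}gW)$, where $\ell>0$ and $g$ is an isometry, acting linearly.

## 3 Model, observation scheme, and parameter space

Fix $p\ge2$ and a constant $K$ that is sufficiently large in terms of $p$. Let $n\ge m\ge2$. The $Y_{ij}$ are independent Bernoulli variables with means $P_{ij}=H(\eta_{ij})$, where $H$ is the logistic or standard normal distribution function. Write $F_{ij}=1-P_{ij}$. Each dyad is observed independently with known probability $\rho\in(0,1]$.

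Row $i$ has depth $r_i$ and direction $u_i$, and column $j$ has depth $s_j$ and direction $v_j$. Set $\gamma=\lambda/2$ and
$$
Z_i=\tfrac12e^{-\alpha_i/\gamma}\bigl(1+e^{-2r_i},\,(1-e^{-2r_i})u_i\bigr), \tag{2}
$$
and define $W_j$ likewise. Homogeneity gives
$$
\eta_{ij}=-\gamma\log E(Z_i,W_j),\qquad e^{-2r_i}=Q(Z_i)/(Z_{i0}+|\vec Z_i|)^2. \tag{3}
$$
These formulas extend to infinite depth. Let $\Theta$ contain all parameters with $|\alpha_i|,|\beta_j|\le K$, $\lambda\in[1/K,K]$, and depths in $[0,\infty]$. The subset $\Theta_\infty$ on which all depths are infinite is a degree-corrected spherical model,
$$
\eta_{ij}=\alpha_i+\beta_j-\lambda\log(|u_i-v_j|/2).
$$

**Assumption 3.1 (A spread hierarchy of radius $R\ge3$).** All depths are at most $R$. For every spherical cap of normalized area $A\ge K\log n/m$, each of the depth bands $[R-3,R-2]$ and $[R-1,R]$ contains at least $mA/K$ rows and at least $mA/K$ columns with directions in the cap.

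Let $\Theta_R\subset\Theta$ be the resulting class. The radius may grow arbitrarily fast with $n$. By Chernoff's inequality and a net of caps, the assumption holds with high probability if half of the nodes of each type are uniform in the ball of radius $R$. The other nodes may lie anywhere in the ball, and main effects may depend on positions in any way.

Define
$$
\varepsilon_0=\sqrt{\frac{\log n}{\rho m}},\qquad
\kappa=\begin{cases}\min(4,\,p-1+\lambda)&\text{logistic},\\4&\text{probit},\end{cases}\qquad
R_\star=\frac1\kappa\log\frac{\rho m}{\log n}.
$$
We call $R_\star$ the *depth horizon*. Put $\mathcal J(r)=e^{-\kappa r}$, except in the *critical case* of the logistic link with $p-1+\lambda=4$, where $\mathcal J(r)=(1+r)e^{-4r}$.

## 4 Identification and the information in depth

Write $h_{\rm Ber}^2(P,P')=(\sqrt P-\sqrt{P'})^2+(\sqrt{1-P}-\sqrt{1-P'})^2$.

**Proposition 4.1 (Radial sensitivity).** *Let $z$ have depth $r>0$ and direction $u$, and let $w\neq z$ have depth $s$. Then*
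$$
\frac{\partial G}{\partial r}=\frac{\sinh G\,\sinh(s-G)}{\sinh r\,\sinh d(z,w)}\le e^{-2(r-G)}.
$$
*Fix $w$, possibly at infinite depth, and both main effects. Let $P(r,u)$ be the success probability. For uniform $u$ and $0\le r<r'\le\infty$,*
$$
\mathbb E_u\,h^2_{\rm Ber}\{P(r,u),P(r',u)\}\le C(p,K,\lambda)\,\mathcal J(r)\min(1,r'-r)^2.
$$

The quantity $r-G$ is the length of the branch that $z$ does not share with $w$. On a tree, the derivative vanishes as soon as this length is positive. In hyperbolic space it only decays exponentially. Two exact aliases limit what can be recovered from it.

**Proposition 4.2 (Root and exchange aliases).** *Applying an isometry to all positions changes $G$ by a row term plus a column term. If all rows have one depth and all columns have another, exchanging the two depths leaves $G$ unchanged.*

The first alias means that depth can be recovered only up to the choice of root. The second, an instance of Ivory's theorem, shows that Assumption 3.1 needs some variation in depth.

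The root alias also affects the local criterion in Theorem 4.3 of You (2026). An infinitesimal translation $t\in\mathbb R^p$ changes $G_{ij}$ by $t\cdot(u_i+v_j)/2$, which is both additive and a feasible change of $G$. The matrix $J_{\rm br}$ in that theorem therefore has nullity at least $p$ whenever the vectors $u_i+v_j$ span $\mathbb R^p$. Its full-rank hypothesis fails generically, so its rank deficiency is not evidence that $\lambda$ is unidentified.

There is also an approximate alias. Let $\mathfrak s$ be the space of traceless matrices that are self-adjoint for $[\cdot,\cdot]$. For $X\in\mathfrak s$, the deformation
$$
(Z_i,W_j)\longmapsto(e^XZ_i,\,e^{-X}W_j) \tag{4}
$$
preserves every $B_{ij}$. If all depths are near $R$ and $|X|$ is a small multiple of $e^{-2R}$, it changes depths by order one. Yet it changes the predictors of pairs with separated directions by only $O(e^{-4R})$. The estimator must detect this second-order signal.

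## 5 Estimation

The integer $k_0$ and the smooth function $\Gamma$ used below are constructed in Section S2. They depend only on $(p,K)$, as do the sufficiently large constants $K_0,K_1,K_2$. The procedure uses neither $R$ nor $\lambda$.

### 5.1 A pilot that fits every subarray

Assign each observed dyad independently to $\Omega_1$ with probability $\pi_1=1/(8k_0^2)$, and otherwise to $\Omega_2$. Call a dyad *free* if it is not in $\Omega_1$, whether or not it is observed.

Form a product grid of mesh $n^{-K_0}$ in $\lambda$ and in the coordinates $(\alpha,e^{-2r},u)$ of each node, using finite depths. Let $\mathcal L_{IJ}$ be the log likelihood of $\Omega_1\cap(I\times J)$. The *pilot* $\tilde\theta$ is any grid point such that
$$
\mathcal L_{IJ}(\tilde\theta)\ge\max_{\rm grid}\mathcal L_{IJ}-K_1(|I|+|J|)\log n
\quad\text{for all sets } I,J. \tag{5}
$$

### 5.2 Contrasts and the confidence set

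A *cell* is the set of all rows, or of all columns, whose pilot vectors satisfy five given polynomial inequalities of degree at most two. Given $2k_0$ row cells and $k_0$ column cells, a *template* $T$ selects one node from each. It is free if all its dyads are free.

For a positive matrix $B$, let $\Pi(B)$ be the orthogonal projection onto the complement of
$$
\mathcal T(B)=\{t\log B+(UB+BU')/B:\ t\in\mathbb R,\ U,U'\text{ square matrices}\}.
$$
Logarithms and quotients of matrices are entrywise. We use all linear functionals $f(A)=\sum f_{ij}A_{ij}$ of the following two kinds.

1. A *node contrast* averages $A_{ij}$ over the free dyads joining one node to one cell.
2. A *template contrast* averages $\langle\varphi_T,A_T/H'(\tilde\eta_T)\rangle$ over the free templates from a given list of cells. Here either $\varphi_T=\Pi(\tilde B_T)\xi$ for a fixed coordinate matrix $\xi$, or $\varphi_T=\nabla\Gamma(\tilde\eta_T)$.

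Put $\rho_2=\rho(1-\pi_1)/(1-\rho\pi_1)$ and $\check F_{ij}=\rho_2^{-1}(1-Y_{ij})\mathbf 1\{(i,j)\in\Omega_2\}$. The confidence set $\mathcal S$ consists of all $\theta'\in\Theta$ satisfying
$$
\rho\sum_{I\times J}\Bigl(\sqrt{F'_{ij}}-\sqrt{\tilde F_{ij}}\Bigr)^2\le K_2(|I|+|J|)\log n \tag{6}
$$
for all $I,J$, and
$$
|f(\check F-F')|\le K_2\Bigl\{\Bigl(\frac{\log n}{\rho}\sum f_{ij}^2F'_{ij}\Bigr)^{1/2}+\frac{\log n}{\rho}\max|f_{ij}|\Bigr\} \tag{7}
$$
for all contrasts. The estimator $\hat\theta$ is any element of $\mathcal S$. If either selection is impossible, an arbitrary grid point is used.

## 6 Theory

### 6.1 Recovery inside the horizon and failure beyond it

**Theorem 6.1 (Simultaneous recovery of depths).** *There is $C=C(p,K)$ with the following property. Let $R\ge C$, $\varepsilon_0\le1/C$, and $\theta\in\Theta_R$. With probability at least $1-1/n$, we have $|\hat\lambda-\lambda|\le C\varepsilon_0$, and there is an isometry $g$ such that the depths $\hat r_i=d(o,g\hat z_i)$ satisfy*
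$$
\bigl|\min(\hat r_i,R_\star)-\min(r_i,R_\star)\bigr|\le C\exp\{-\kappa(R_\star-r_i)_+/2\}
$$
*for every row. If $\kappa\ge2$, in particular if $p\ge3$, then also*
$$
d(g\hat z_i,z_i)\le C\varepsilon_0e^{\kappa r_i/2}\qquad\text{whenever } r_i\le R_\star-C.
$$
*The same statements hold for every column, with the same $g$.*

Inside the horizon, the first bound equals $C\varepsilon_0e^{\kappa r_i/2}$. It applies even when almost all nodes lie far beyond the horizon. Those nodes are reported as having depth at least $R_\star-C$.

**Theorem 6.2 (Matching lower bound).** *Fix $\lambda$. There is $c=c(p,K,\lambda)>0$ with the following property. Suppose that $\varepsilon_0\le c$, that $0\le r<r'\le R$, and that*
$$
\min(1,r'-r)\le c\,\varepsilon_0\,\mathcal J(r)^{-1/2}.
$$
*For every estimator there is $\theta\in\Theta_R$ with coefficient $\lambda$ such that, with probability at least $1-1/n$,*
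$$
\inf_{g}\ \max_{i:\,r_i\in\{r,r'\}}|d(o,g\hat z_i)-r_i|\ge(r'-r)/2 .
$$
*This remains true if the estimator is given $\lambda$, all main effects, all directions, and all column positions.*

Outside the critical case, the two theorems match up to constants at every row depth. For $r\ge R_\star+C$, any $r'\le R$ is allowed, so the horizon is located within an additive constant. In the critical case, the rates differ by $\sqrt{1+r}$ and the horizon is located within $O(\log R_\star)$.

A hierarchy that uses the full capacity of hyperbolic space has about one node per unit volume. Whether it can be recovered depends on the dimension alone.

**Corollary 6.1 (Dimension threshold).** *Let $n\asymp m\to\infty$, $\rho=1$, and $R=(p-1)^{-1}\log m+O(1)$. Fix $\lambda$ and either link. If $p\ge6$, all positions are recovered up to isometry with error $O(m^{2/(p-1)-1/2}\sqrt{\log m})=o(1)$, uniformly over $\Theta_R$. If $p\le5$, the largest depth error of every estimator diverges in probability along some sequence in $\Theta_R$.*

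### 6.2 Collective detection of finite depth

Individual depths may be invisible while the array still shows that the nodes are not at infinity.

**Theorem 6.3 (A second horizon).**

*(a) There is $C=C(p,K)$ such that the following holds when $\varepsilon_0\le1/C$. The test that rejects when $\mathcal S\cap\Theta_\infty=\varnothing$ has size at most $1/n$ on $\Theta_\infty$. Its power on $\Theta_R$ is at least $1-1/n$ if*
$$
C\le R\le\tfrac12\log(\rho m/\log n)-C.
$$

*(b) Fix $\lambda$. If $\varepsilon_0\to0$ and $\rho nm\,\mathcal J(R)\to0$, there are parameters in $\Theta_R$ and $\Theta_\infty$ with coefficient $\lambda$ whose data distributions have total variation distance tending to zero.*

If $\kappa=4$, $\rho=1$, and $n\asymp m$, the two parts place the detection threshold at $2R_\star+O(\log\log m)$.

## 7 Discussion

Main effects make depth exponentially expensive to learn, but they do not remove it from the likelihood. For complete square arrays with $\kappa=4$, there are three regimes. When $R$ is below $R_\star$, the whole embedding is recoverable. Between $R_\star$ and $2R_\star$, the data show that depths are finite but cannot assign them to the outer nodes. Beyond $2R_\star$, the hierarchy can be indistinguishable from a spherical model with main effects.

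Several questions remain. The estimator is not computationally efficient, and we have not shown that the HELPI posterior attains these rates. The upper bounds require the radius to exceed a constant. The critical case has the gap described above, and Theorem 6.3 is not matched when $\kappa<4$. Finally, we keep the bounded main effects of You (2026). Sparse observation is covered, but a diverging negative intercept would change which dyads are informative.

# Supplementary Material

Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(p,K)$. In Section S1 they may also depend on $\lambda$. The symbol $|\cdot|$ denotes a Euclidean norm.

## S1 Sensitivity and lower bounds

**Proof of Proposition 4.1.** Let $\psi$ be the angle at $z$ in the triangle $o,z,w$. Then $\partial_rd=\cos\psi$, so $\partial_rG=\sin^2(\psi/2)$. The hyperbolic half-angle formula gives the identity. Since $d=(r-G)+(s-G)$ and $\sinh x/\sinh(x+y)\le e^{-y}$, both $\sinh G/\sinh r$ and $\sinh(s-G)/\sinh d$ are at most $e^{-(r-G)}$.

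The curve $t\mapsto(\sqrt{P(t,u)},\sqrt{1-P(t,u)})$ has squared speed
$$
\frac{H'(\eta)^2}{4H(\eta)\{1-H(\eta)\}}(\lambda\,\partial_tG)^2.
$$
This is $O(e^{-4t}e^{(4-\lambda)G})$ for the logistic link and $O(e^{-4t})$ for the probit link. Equations (1)–(3) give $e^{-2G}\ge|u-v|^2/8$, where $v$ is the direction of $w$. Hence $\Pr_u(G\ge x)\lesssim e^{-(p-1)x}$. Since $0\le G\le t$,
$$
\mathbb E_ue^{(4-\lambda)G}\lesssim1+\int_0^te^{\{4-(p-1+\lambda)\}x}\,dx.
$$
The mean squared speed is therefore $O(\mathcal J(t))$. Integrate over $[r,r']$ using Minkowski's inequality. Infinite depths follow by dominated convergence. ∎

**Proof of Proposition 4.2.** An isometry preserves $d(z_i,w_j)$ and changes only the two radial terms of $G_{ij}$. The formula $\cosh d=\cosh r\cosh s-\sinh r\sinh s\,u\cdot v$ is symmetric in $r$ and $s$. ∎

**Proof of Theorem 6.2.** Set all main effects to zero. Choose the columns and $\lceil n/2\rceil$ rows so that they already satisfy Assumption 3.1. By Proposition 4.1, there is a direction $u$ with
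$$
\rho\sum_jh_{\rm Ber}^2\{P_j(r,u),P_j(r',u)\}\le Cc^2\log n.
$$
Give the remaining rows direction $u$ and independent uniform depths in $\{r,r'\}$.

The two possible laws of one such row have Hellinger affinity $\prod_j(1-\rho h_{{\rm Ber},j}^2/2)$. The factors are bounded away from zero because every success probability is at least $H(0)$. For small $c$, the affinity is therefore at least $n^{-1/4}$. The Bayes error for this row is at least a quarter of the squared affinity, hence at least $n^{-1/2}/4$.

The rows are independent. Any data-dependent guess of all their depths is thus correct with probability at most $(1-n^{-1/2}/4)^{\lfloor n/2\rfloor}$.

If some $g$ makes all the errors smaller than $(r'-r)/2$, the rows of depth $r'$ among these rows are exactly those with
$$
[g^{-1}o,\hat z_i]>\cosh\{(r+r')/2\}.
$$
An estimate at infinite depth is counted as satisfying this inequality. The inequalities are affine in $g^{-1}o\in\mathbb R^{p+1}$, so they produce at most $(n+1)^{p+1}$ guesses as $g$ varies. The average probability that some guess is correct is at most $(n+1)^{p+1}e^{-c\sqrt n}\le1/n$. Some assignment of depths does no better than this average. ∎

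**Proof of Theorem 6.3(b).** Take zero main effects, independent uniform directions, and independent uniform depths in $\{R-2,R\}$. Assumption 3.1 holds with probability tending to one. Send first the rows and then the columns to infinite depth. Two applications of Proposition 4.1 bound the expected sum of squared dyadwise Hellinger distances by $Cnm\mathcal J(R)$. By Markov's inequality, some configuration in $\Theta_R$ satisfies twice this bound. For that configuration, the squared total variation distance is $O(\rho nm\mathcal J(R))$. ∎

## S2 Geometry lemmas

Fix a unit vector $\omega\in\mathbb R^p$. Use the coordinates $V^\pm=V_0\pm\vec V\cdot\omega$ and the remaining component $V^\perp\in\mathbb R^{p-1}$, so that $Q(V)=V^+V^--|V^\perp|^2$. In these coordinates, put $\nu(x)=(1,|x|^2,x)$. Then
$$
Q(\nu(x))=0,\qquad2[\nu(x),\nu(y)]=|x-y|^2.
$$
If $V^+>0$, then
$$
V/V^+=\nu(V^\perp/V^+)+(0,\operatorname{ht}V,0),\qquad \operatorname{ht}V=Q(V)/(V^+)^2.
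$$
We call $\operatorname{ht}V$ the *height* of $V$. Say that $V$ is *$\delta$-near $x$* if $|V/V^+-\nu(x)|\le\delta$ and $|\log V^+|\le2K^2+1+\delta$. For $X\in\mathfrak s$, write $q_X(x)=[X\nu(x),\nu(x)]$.

Fix two sequences $(x_a)$ and $(y_b)$ of *sites*, all distinct, each dense in the open ball of radius $1/4$ in $\mathbb R^{p-1}$. Choose $k_0\ge3$ so that the following hold for indices at most $k_0$.

- **(a)** A quadratic form vanishing at all $\nu(x_a)$, or at all $\nu(y_b)$, is a multiple of $Q$. In particular, each family spans $\mathbb R^{p+1}$.
- **(b)** No nonzero $X\in\mathfrak s$ satisfies $q_X(x_a)\ge0\ge q_X(y_b)$ for all $a,b$.
- **(c)** The matrix $(|x_a-y_b|^2\log|x_a-y_b|)$ has rank greater than $2p+2$.

Property (a) holds for the infinite sequences because an open piece of the null cone is Zariski dense in that irreducible quadric. Finite dimensionality reduces it to finitely many sites. Property (b) follows by density, (a), and compactness of the unit sphere of $\mathfrak s$. Property (c) holds because translates of $|x|^2\log|x|$ have distinct singular points and are therefore linearly independent.

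For vectors near their sites, the matrix $B$ has rank $p+1$. The tangent space to the matrices of this rank is $\{UB+BU'\}$, and its elements have rank at most $2p+2$. By (c), the map
$$
\Psi(B,\gamma)=-\gamma\log(2B)
$$
is an immersion near the sites, with tangent space $\mathcal T(B)$. Thus $\Pi(B)$ is smooth there. Rescaling rows or columns of $B$ does not change $\mathcal T(B)$. These facts persist when each row site is used twice. Finally,
$$
-\gamma\log E=\Psi(B,\gamma)+\gamma\phi(S/B^2),\qquad
\phi(t)=-\log\frac{1+\sqrt{1-t}}2=\frac t4+O(t^2). \tag{S1}
$$

In the next three lemmas, all vectors lie in $\mathcal C$, both $\gamma$ and $\gamma'$ lie in $[1/(2K),K/2]$, and "predictor" means $-\gamma\log E$.

**Lemma S2.1 (Rigidity up to the deformation (4)).** *There are $k\ge k_0$ and $c>0$ with the following property. For $a,b\le k$, let $Z_a,W_b$ be $c$-near $x_a,y_b$, with $Q(Z_a),Q(W_b)\le\sigma\le c$. Suppose the predictors of $(Z',W',\gamma')$ and $(Z,W,\gamma)$ differ by at most $t\le c$. After a gauge transformation of the primed vectors, there is $X\in\mathfrak s$ with $|X|\lesssim\sigma+t$ and*
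$$
|Z_a'-e^XZ_a|+|W_b'-e^{-X}W_b|+|\gamma'-\gamma|\lesssim t+\sigma|X|\qquad(a,b\le k_0).
$$

*Proof.* We first show that, for large $k$ and small $c$, a gauge transformation brings the first $k_0$ primed rows and columns within any prescribed distance of the unprimed ones, with $\gamma'$ equally close to $\gamma$.

Suppose not, and take counterexamples with $k\to\infty$ and $c\to0$. Along a diagonal subsequence, $Z_a\to\mu_a\nu(x_a)$ and $W_b\to\mu'_b\nu(y_b)$ with $\mu_a,\mu_b'\asymp1$, and $\gamma/\gamma'\to\tau>0$. Hence
$$
E'_{ab}\to(\mu_a\mu'_b|x_a-y_b|^2)^\tau. \tag{S2}
$$
The limiting ratio $E'_{1b}/E'_{2b}$ is not constant in $b$. Thus $Z_1'$ and $Z_2'$ are eventually nonparallel, and their sum is interior to $\mathcal C$. Choose the gauge so that this sum is $o$.

By (1), $|W_b'|\asymp E'_{1b}+E'_{2b}$. Along a further subsequence, the $W'_b$ therefore have limits of norm $\asymp1$, uniformly in $b$. These limits are not all parallel, again because the ratio is not constant. Pairing with the sum of two nonparallel ones shows that the $Z'_a$ also have subsequential limits of norm $\asymp1$.

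Now work with the limits. As $y_b\to x_a$, equations (1) and (S2) give $[Z'_a,W'_b]\to0$. This is impossible if $Z'_a$ is interior to $\mathcal C$. So every $Z_a'$ is null, and likewise every $W_b'$. Thus $E'=2B'$, and the kernel $|x-y|^{2\tau}$ has rank at most $p+1$ on the ball.

If $\tau$ is not an integer, translates of $|x|^{2\tau}$ have distinct singular points, so the rank is infinite. If $\tau$ is an integer, their span contains $|x|^{2\tau}$, its $p-1$ first derivatives, and its $\tau$ nonzero iterated Laplacians. The rank is then at least $p+\tau$. Therefore $\tau=1$ and $B'=B$.

Uniqueness of full-rank factorizations gives $Z_a'=AZ_a$ and $W_b'=(A^*)^{-1}W_b$, where $*$ is the adjoint for $[\cdot,\cdot]$. By (a), $Q\circ A$ is a multiple of $Q$. The multiple is positive by signature, and $A$ preserves the forward cone. Thus $A$ defines a gauge transformation, a contradiction.

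It remains to treat nearby configurations. Define $A$ by $AZ_a=Z_a'$ on $p+1$ rows whose sites give a basis. On these rows,
$$
[Z_a,A^*W'_b-W_b]=B'_{ab}-B_{ab}.
$$
Hence $W_b'=(A^*)^{-1}W_b+O(|B'-B|)$. Since the columns span, $Z_a'=AZ_a+O(|B'-B|)$ for all $a\le k_0$.

Every matrix is uniquely a scalar plus a skew-adjoint matrix plus an element of $\mathfrak s$. The inverse function theorem therefore gives $A=\ell ge^X$ with small $X\in\mathfrak s$. Remove $\ell g$ by a gauge transformation, and let $\mathsf r$ be the maximum of the left side in the lemma. Since $\Psi$ is an immersion, $\mathsf r\lesssim|\Psi(B',\gamma')-\Psi(B,\gamma)|$.

Expand the inequalities $Q(Z_a')\ge0$ and $Q(W_b')\ge0$. They bound both $-q_X(x_a)$ and $q_X(y_b)$ above by $C(\sigma+\mathsf r+|X|^2+c|X|)$. By (b), $|X|\lesssim\sigma+\mathsf r$. It follows that
$$
S,S'\lesssim(\sigma+\mathsf r)^2,\qquad|S'-S|\lesssim(\sigma+\mathsf r)(|X|+\mathsf r).
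$$
Now (S1) gives $\mathsf r\lesssim t+(\sigma+\mathsf r)(|X|+\mathsf r)$. Absorbing the small multiples of $\mathsf r$ proves both bounds. ∎

**Lemma S2.2 (Locating another node).** *There is $c>0$ with the following property. Let $Z$ be $c$-near some $x_a$ with $a\le k_0$, and let $W_b$ be $c$-near $y_b$ for each $b\le k_0$. Suppose that $X\in\mathfrak s$, that $Q(Z),Q(W_b),|X|\le\sigma\le c$, and that*
$$
|W_b'-e^{-X}W_b|+|\gamma'-\gamma|\le t\le c.
$$
*If the predictors of $(Z',W_b',\gamma')$ and $(Z,W_b,\gamma)$ differ by at most $t$ for each $b$, then $|Z'-e^XZ|\lesssim t+\sigma|X|$. The same holds with rows and columns exchanged and $X$ replaced by $-X$.*

*Proof.* We have $E_b,E_b'\asymp1$ and $|E'_b-E_b|\lesssim t$. Pairing with $W_1'+W_2'$ shows that $Z'$ is bounded. Put $V=Z'-e^XZ$. Then
$$
B_b'-B_b=[V,W_b']+O(t),\qquad|S_b'-S_b|\lesssim t+\sigma|X|+(\sigma+t)|V|.
$$
The identity in (1) gives $|[V,W_b']|\lesssim t+\sigma|X|+(\sigma+t)|V|$. The $W_b'$ span with bounded condition number, and the last term can be absorbed. ∎

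**Lemma S2.3 (A function that detects finite depth).** *There is a smooth function $\Gamma$ of $2k_0\times k_0$ predictor matrices, with bounded first and second derivatives, such that*
$$
\Gamma(\eta)\asymp\sum_iQ(Z_i)+\sum_jQ(W_j)
$$
*whenever all vectors are $c$-near their sites, each row site being used twice.*

*Proof.* Doubly center the predictor and divide it by its norm. The result $\Xi$ does not depend on $\gamma$ or on the scales of the vectors. It is a smooth function of their coordinates $V^\perp/V^+$ and their heights.

At zero heights, the last term of (S1) has zero differential. Since $\Psi$ is an immersion, the kernel of $d\Xi$ consists, up to rescalings, of the motions $(\dot Z,\dot W)=(AZ,-A^*W)$. Such a motion changes row heights at rate $2q_X$ and column heights at rate $-2q_X$, where $X$ is the $\mathfrak s$-component of $A$.

By (a), the kernel motions that keep all heights zero are the infinitesimal isometries. These form a space of constant dimension near the sites. Indeed, a skew-adjoint map having three or more distinct spanning null rays as eigendirections is zero, because any two of the eigenvalues sum to zero. The configurations with zero heights therefore map locally onto a submanifold $\mathcal M$.

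By (b), no nontrivial nonnegative combination of the height derivatives of $\Xi$ at the sites is tangent to $\mathcal M$. The separation theorem gives a linear functional that vanishes on the tangent space and is positive on each height derivative. Choose a smooth function that vanishes on $\mathcal M$ and has this differential. Compose it with the normalization and multiply by a smooth cutoff in the centered predictor. ∎

## S3 Coverage

**Lemma S3.1.** *For every $\theta\in\Theta$, we have $\Pr_\theta(\theta\in\mathcal S)\ge1-3n^{-2}$.*

*Proof.* By (2) and (3), each $P_{ij}$ is uniformly Hölder continuous in the grid coordinates. For large $K_0$, there is a grid point $\theta^*$ with $\max|P^*_{ij}-P_{ij}|\le n^{-4}$. The two data distributions differ by at most $n^{-2}$ in total variation.

Under $\theta^*$, every grid point $\theta'$ satisfies
$$
\mathbb E\exp\bigl[\tfrac12\{\mathcal L_{IJ}(\theta')-\mathcal L_{IJ}(\theta^*)\}\bigr]\le\exp\Bigl\{-\frac{\pi_1\rho}2\sum_{I\times J}h_{\rm Ber}^2(P'_{ij},P^*_{ij})\Bigr\}.
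$$
For given sizes, there are at most $n^{C(|I|+|J|)}$ choices of $I$, $J$, and the restriction of $\theta'$ to them. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
$$
\mathcal L_{IJ}(\theta')-\mathcal L_{IJ}(\theta^*)\le-\pi_1\rho\sum_{I\times J}h_{\rm Ber}^2(P'_{ij},P^*_{ij})+K_1(|I|+|J|)\log n
$$
for all $I,J,\theta'$. On this event, $\theta^*$ satisfies (5), so a pilot exists. Taking $\theta'=\tilde\theta$ and using (5) shows that $\theta$ satisfies (6).

Now condition on $\Omega_1$ and its responses. Quadratic inequalities form a Vapnik–Chervonenkis class, so there are at most $n^C$ cells and at most $n^C$ contrasts. On free dyads, the $\check F_{ij}$ are independent, lie in $[0,2/\rho]$, and have mean $F_{ij}$. Bernstein's inequality and a union bound give (7) with probability at least $1-n^{-2}$. ∎

## S4 Recovery within one branch

### S4.1 Windows

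For an integer $h\ge0$ and a direction $\omega$, define
$$
L_h(V^+,V^-,V^\perp)=(V^+,e^{2h}V^-,e^hV^\perp).
$$
This map is $e^h$ times an isometry. With $\vartheta=(1-e^{-2r})|u-\omega|^2/4$, the vector (2) has coordinates
$$
(Z^+,Z^-,Z^\perp)=e^{-\alpha/\gamma}\bigl(1-\vartheta,\ e^{-2r}+\vartheta,\ (1-e^{-2r})u^\perp/2\bigr). \tag{S3}
$$
The *window* $(h,\omega)$ consists of the nodes with depth at least $h$ and direction within $2e^{-h}$ of $\omega$. Its members satisfy $|L_hZ|\asymp1$. A window with $h=0$ contains every node.

Let $\delta>0$ be a small constant. Throughout this section, all other constants are independent of $\delta$, which is fixed last. Put
$$
\sigma=e^{2(h-R)},\qquad N=c\,\delta^{p-1}me^{-(p-1)h},\qquad\varepsilon^2=\frac{e^{\lambda h}\log n}{\rho N}.
$$
Call the window *admissible* if $\omega$ is the direction of a node and $\sigma+\varepsilon\le\delta^2$. For the probit link, we also require $h=0$. Admissibility implies $N\ge\varepsilon^{-2}\log n\ge\delta^{-4}\log n$.

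For a site $x$, let $u_x$ be the direction satisfying $e^hu^\perp/(1+u\cdot\omega)=x$. Then $|u_x-\omega|\le e^{-h}/2$. For each $x_a$ with $a\le k$ and each band in Assumption 3.1, form the *reference group* of rows in that band with directions within $c\delta e^{-h}$ of $u_{x_a}$. Form reference groups of columns from the $y_b$ in the same way.

With a suitable constant in $N$, each reference group has at least $4N$ members. By (S3), their images under $L_h$ are $\delta$-near the site. Their heights lie in $[54\sigma,720\sigma]$ for the shallower band and in $[\sigma,14\sigma]$ for the deeper band.

Let $\mathcal E$ be the event that $\theta\in\mathcal S$ and that the following hold in every admissible window.

- The set $\Omega_1$ occupies at most a fraction $2\pi_1$ of every rectangle whose sides have size at least $N$.
- It contains at most a quarter of the dyads between any node and any reference group.

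Lemma S3.1, Hoeffding's inequality, and a union bound give $\Pr(\mathcal E)\ge1-1/n$.

### S4.2 The local bound

**Proposition S4.1.** *Let $\theta\in\Theta_R$, and suppose $\mathcal E$ holds. For every $\hat\theta\in\mathcal S$ and every admissible window, $|\hat\gamma-\gamma|\lesssim\varepsilon$. Moreover, there are an isometry $g$ and $\ell,\ell'>0$ such that*
$$
|\ell g\hat Z_i-L_hZ_i|+|\ell'g\hat W_j-L_hW_j|\lesssim\varepsilon
$$
*for all rows and columns in the window.*

*Proof.* Replace the true vectors by their images under $L_h$. Rescale the pilot and fitted vectors so that all three predictors have the form $\lambda h-\gamma\log E$, each with its own $\gamma$ and $E$. Write $\mathsf F=e^{\lambda h}F$ for each of the three parameters.

We use two properties of the links. Since $\eta\ge-2K$ on $\Theta$,
$$
\mathsf F\lesssim E^\gamma\lesssim1+\mathsf F. \tag{S4}
$$
If $E\asymp1$, then
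$$
\mathsf F\asymp e^{\lambda h}H'(\eta)\asymp1,\qquad e^{\lambda h}|H''(\eta)|\lesssim1. \tag{S5}
$$

Let $D_{ij}$ be the diameter of $\{\mathsf F_{ij}^{1/2},\tilde{\mathsf F}_{ij}^{1/2},\hat{\mathsf F}_{ij}^{1/2}\}$. If one of the three values of $E_{ij}$ is $\asymp1$ and $D_{ij}$ is small, (S5) shows that the three predictors differ by $O(D_{ij})$.

Let $D_i^2$ be the sum, over reference groups of columns, of the group average of $D_{ij}^2$. Define $D_j^2$ symmetrically. By (6),
$$
\operatorname*{avg}_{I\times J}\,(D_{ij}^2+D_i^2+D_j^2)\lesssim\varepsilon^2\qquad\text{whenever }|I|,|J|\ge N. \tag{S6}
$$
Call a node *reliable* if its discrepancy $D_i$ or $D_j$ is at most a small constant $c_1$.

**Step 1: Alignment.** Choose one anchor from each reference group. By (S6), the choice can be made so that all discrepancies of anchors and of anchor pairs are $O(\varepsilon)$. Apply Lemma S2.1 to the pilot and to the fit. After gauge transformations, we obtain $\tilde X,X\in\mathfrak s$ of norm $O(\sigma+\varepsilon)$. Put
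$$
\tilde\zeta=\varepsilon+\sigma^2,\qquad\zeta=\varepsilon+\sigma|X|\lesssim\tilde\zeta.
$$
Then $|\tilde\gamma-\gamma|\lesssim\tilde\zeta$ and $|\hat\gamma-\gamma|\lesssim\zeta$.

From now on, use only sites with index at most $k_0$. By Markov's inequality, at least half of each reference group has discrepancy $O(\varepsilon)$ with every anchor of the opposite type. Call these nodes *good*. Write $\bar Z_i=e^{-\tilde X}\tilde Z_i$ and $\bar W_j=e^{\tilde X}\tilde W_j$. For good rows, Lemma S2.2 gives
$$
|\bar Z_i-Z_i|\lesssim\tilde\zeta,\qquad|\hat Z_i-e^XZ_i|\lesssim\zeta.
$$
Good columns satisfy the same bounds with $-X$ in place of $X$.

**Step 2: Cells and templates.** Let $I_a$ consist of all rows for which $\bar Z_i$ is $2\delta$-near $x_a$ and $|\operatorname{ht}\bar Z_i|\le C(\sigma+\varepsilon)$. Define $J_b$ likewise. These are cells in the sense of Section 5.2, because the barred vectors are linear images of the original pilot vectors. They contain the good nodes at their sites.

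Let $i\in I_a$ be reliable. At each column site, choose a good column with $D_{ij}^2\le2D_i^2$. Apply Lemma S2.2 first from the pilot to the truth, and then from the truth to the fit. In the second application, $Q(Z_i)\lesssim\sigma+\varepsilon+D_i$. We obtain
$$
|Z_i-\bar Z_i|\lesssim D_i+\tilde\zeta,\qquad|\hat Z_i-e^XZ_i|\lesssim D_i+\zeta. \tag{S7}
$$
The analogous bounds hold for reliable columns in $J_b$.

On $I_a\times J_b$ we have $\tilde E\asymp1$. Hence (S5) gives
$$
\frac{\hat P_{ij}-P_{ij}}{H'(\tilde\eta_{ij})}=O(D_{ij}+D_{ij}^2),\qquad
\frac{\hat P_{ij}-P_{ij}}{H'(\tilde\eta_{ij})}=\hat\eta_{ij}-\eta_{ij}+O(D_{ij}^2)\quad\text{if }D_{ij}\le c_1. \tag{S8}
$$

Consider templates formed from the $J_b$ and from two cells of size at least $N$ inside each $I_a$. Let $D_T$ be the sum of all node and dyad discrepancies in $T$. On $\mathcal E$, the fraction of templates that are not free is at most $2k_0^2\cdot2\pi_1=1/2$. Thus (S6) gives $\operatorname{avg}D_T^2\lesssim\varepsilon^2$ over free templates.

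The coefficient matrix of a corresponding template contrast is a sum of boundedly many matrices. Each is supported on a pair of cells $I\times J$ and has entries $O(e^{\lambda h}/(|I||J|))$. On each such pair, $\operatorname{avg}(\mathsf F+\hat{\mathsf F})\lesssim1$. Applying (7) to both $\theta$ and $\hat\theta$ yields
$$
|f(\hat P-P)|\lesssim\varepsilon N^{-1/2}+\varepsilon^2N^{-1}\lesssim\varepsilon^2. \tag{S9}
$$

**Step 3: Removing the deformation.** We show that $|X|\lesssim\varepsilon$. This is immediate if $\sigma\le C_2\varepsilon$, so assume $\sigma>C_2\varepsilon$ for a large constant $C_2$. Then $|X|,\zeta,\tilde\zeta\lesssim\sigma$. Define the cells
$$
I_a^\uparrow=\{i\in I_a:\operatorname{ht}\bar Z_i\ge40\sigma\},\qquad
I_a^\downarrow=\{i\in I_a:\operatorname{ht}\bar Z_i\le20\sigma\}.
$$
Each contains the good rows of one reference group. Form templates from these cells and the $J_b$, and put $\mathsf r_T=(D_T+\zeta)(D_T+\sigma)$.

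Suppose first that $D_T\le c_1$. The deformation (4) preserves $B$, so (S7) gives $|\hat B-B|+|\hat\gamma-\gamma|\lesssim D_T+\zeta$. It also gives $|\Pi(\tilde B)-\Pi(B)|\lesssim D_T+\sigma$. Since $\Pi(B)$ annihilates the differential of $\Psi$,
$$
\Pi(\tilde B)\{\Psi(\hat B,\hat\gamma)-\Psi(B,\gamma)\}=O(\mathsf r_T). \tag{S10}
$$

Next, using $|X|^2\lesssim\zeta$,
$$
\begin{aligned}
Q(\hat Z_i)&=Q(Z_i)+2[XZ_i,Z_i]+O(D_T+\zeta),\\
Q(\hat W_j)&=Q(W_j)-2[XW_j,W_j]+O(D_T+\zeta).
\end{aligned}
$$
Every term here is $O(\sigma+D_T)$. Multiply the two expansions and insert the product in (S1). Replacing true heights by barred heights costs $O(|X|(D_T+\tilde\zeta))=O(\mathsf r_T)$. Replacing the remaining normalized vectors by their sites costs $O(\delta\sigma|X|+\mathsf r_T)$. The last term of (S1) therefore changes by $\gamma M+O(\delta\sigma|X|+\mathsf r_T)$, where, for $i\in I_a$ and $j\in J_b$,
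$$
M_{ij}=\frac{2q_X(x_a)\operatorname{ht}\bar W_j-2q_X(y_b)\operatorname{ht}\bar Z_i-4q_X(x_a)q_X(y_b)}{|x_a-y_b|^4}=O(\sigma|X|).
$$

By (a), choose $a$ with $|q_X(x_a)|\gtrsim|X|$. Also by (a), there are bounded weights $c_b$ such that
$$
\sum_bc_b\,\mathsf q(\nu(y_b))=\mathsf q(\nu(x_a))\qquad\text{for every quadratic form }\mathsf q. \tag{S11}
$$
Let $\xi$ have entries $c_b|x_a-y_b|^4$ in the row selected from $I_a^\uparrow$, their negatives in the row selected from $I_a^\downarrow$, and zeros elsewhere.

We check that $\xi\perp\mathcal T(B)$ when all vectors equal their $\nu(x_a)$ or $\nu(y_b)$. The two selected rows of $B$ then coincide, so $\xi$ is orthogonal to $\log B$ and to $(BU')/B$. A row of $UB$ has the form $([V,\nu(y_b)])_b$. By (S11), its contribution to $\langle\xi,(UB)/B\rangle$ is
$$
\pm4\sum_bc_b[\nu(x_a),\nu(y_b)][V,\nu(y_b)]=\pm4Q(\nu(x_a))[V,\nu(x_a)]=0.
$$
Consequently, $\Pi(\tilde B_T)\xi=\xi+O(\delta)$.

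In $\langle\xi,M\rangle$, the first and third terms of $M$ cancel between the two selected rows $i^\uparrow$ and $i^\downarrow$. Equations (S8), (S10), and (S11) now give
$$
\Bigl\langle\Pi(\tilde B_T)\xi,\frac{\hat P_T-P_T}{H'(\tilde\eta_T)}\Bigr\rangle
=-2\gamma\,q_X(x_a)\,(\operatorname{ht}\bar Z_{i^\uparrow}-\operatorname{ht}\bar Z_{i^\downarrow})+O(\delta\sigma|X|+\mathsf r_T).
$$
This also holds when $D_T>c_1$, because the left side and the main term are then both $O(D_T^2)$.

The height difference is at least $20\sigma$, and the average of $\mathsf r_T$ is $O(\sigma\zeta)$. Average over free templates and use (S9). The result is
$$
\sigma|X|\lesssim\varepsilon^2+\delta\sigma|X|+\sigma(\varepsilon+\sigma|X|).
$$
For small $\delta$, this proves $|X|\lesssim\varepsilon$. Hence $|\hat\gamma-\gamma|\lesssim\varepsilon$, and
$$
|\hat W_j-W_j|\lesssim D_j+\varepsilon\qquad\text{for reliable }j\in J_b. \tag{S12}
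$$
The same holds for reliable rows in the $I_a$.

**Step 4: Every node in the window.** Fix any row $i$ in the window. It need not be reliable or near a site. Let $J_b'$ consist of the $j\in J_b$ for which $(i,j)$ is free. On $\mathcal E$, this set contains at least a quarter of a reference group, so $|J_b'|\ge N$. The node contrasts give
$$
\Bigl|\operatorname*{avg}_{j\in J_b'}(\hat{\mathsf F}_{ij}-\mathsf F_{ij})\Bigr|
\lesssim\varepsilon\Bigl\{\operatorname*{avg}_{j\in J_b'}(\hat{\mathsf F}_{ij}+\mathsf F_{ij})\Bigr\}^{1/2}+\varepsilon^2. \tag{S13}
$$

We first control the unreliable columns. For any $j\in J_b$, choose good rows $i_1,i_2$ at the sites $x_1,x_2$ with $D_{i_1j}^2,D_{i_2j}^2\le2D_j^2$. On these two dyads $\tilde{\mathsf F}\lesssim1$, so $\mathsf F,\hat{\mathsf F}\lesssim1+D_j^2$. Pairing with the sum of the two row vectors and using (1) and (S4) gives
$$
|W_j|^\gamma+|\hat W_j|^{\hat\gamma}\lesssim1+D_j^2.
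$$
Since $|Z_i|\asymp1$, it follows that $\mathsf F_{ij}\lesssim1+D_j^2$. Equations (S6) and (S13) then show that the average of $\hat{\mathsf F}_{ij}$ over $J_b'$ is bounded.

Each of $J_1'$ and $J_2'$ thus contains a reliable column with $\hat{\mathsf F}_{ij}\lesssim1$. Pairing with the sum of these two columns gives $|\hat Z_i|\lesssim1$. Hence $\hat{\mathsf F}_{ij}\lesssim1+D_j^2$ as well. By (S6), the unreliable columns contribute $O(\varepsilon^2)$ to (S13), and so
$$
\Bigl|\operatorname*{avg}_{j\in J_b',\ j\text{ reliable}}(\hat{\mathsf F}_{ij}-\mathsf F_{ij})\Bigr|\lesssim\varepsilon. \tag{S14}
$$

Put $V=\hat Z_i-Z_i$, and suppose $V\ne0$. The quadratic form $[Z_i,\cdot][V,\cdot]$ has rank one or two, whereas $Q$ has rank at least three. By (a) and compactness, some $b$ satisfies
$$
[Z_i,\nu(y_b)]\gtrsim1,\qquad|[V,\nu(y_b)]|\gtrsim|V|.
$$
If $c_1$ and $\delta$ are small, the reliable $j\in J_b'$ then have $E_{ij}\asymp1$. Moreover, $[V,W_j]$ has one sign and magnitude $\gtrsim|V|$ for all of them.

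For these dyads, (1) gives the exact identity
$$
(\hat E-E)\Bigl(1-\frac{\hat S}{E\hat E}\Bigr)=2(\hat B-B)-\frac{\hat S-S}E.
$$
The second factor on the left lies in $[1/2,1]$, because $\hat S/\hat E\le\hat S^{1/2}$ is small. By (S12), the right side is
$$
2[V,W_j]+O\{|V|Q(W_j)\}+O(D_j+\varepsilon).
$$
Here $Q(W_j)\lesssim c_1+\delta^2$, so the second term is dominated by the first.

For fixed $\gamma$, the quantity $\mathsf F$ increases with $E$. By (S5), its secant slope between $E\asymp1$ and any bounded $\hat E\ge0$ is $\asymp1$. Changing $\gamma$ to $\hat\gamma$ at $E\asymp1$ costs $O(\varepsilon)$. With a sign independent of $j$, we conclude that
$$
\pm(\hat{\mathsf F}_{ij}-\mathsf F_{ij})\ge c|V|-C(D_j+\varepsilon).
$$
Averaging and applying (S6) and (S14) gives $|V|\lesssim\varepsilon$. Columns are treated in the same way, using the cells $I_a$. ∎

## S5 Proofs of the upper bounds

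The constant $\delta$ is now fixed in terms of $(p,K)$. At level $h$, we have $\varepsilon\asymp\varepsilon_h$, where $\varepsilon_h=\varepsilon_0e^{(p-1+\lambda)h/2}$. We work on $\mathcal E$.

**Proof of Theorem 6.1.** Apply Proposition S4.1 to one window with $h=0$. This gives the bound on $\hat\lambda$, the isometry $g$, and a map $M_0=\ell_0g$ such that
$$
|M_0\hat Z_i-Z_i|\lesssim\varepsilon_0\qquad\text{for every row.} \tag{S15}
$$
The columns satisfy the same bound with the same isometry.

Fix a row $i$ and take $\omega=u_i$. At each admissible level $1\le h\le r_i$, let $M_h=\ell_hg_h$ be the row map from Proposition S4.1. The reference groups at level $h$ belong to the windows at both levels $h$ and $h-1$. For their members,
$$
M_h\hat Z=L_hZ+O(\varepsilon_h),\qquad L_1M_{h-1}\hat Z=L_hZ+O(\varepsilon_h).
$$
These vectors span with bounded condition number, so $L_1M_{h-1}M_h^{-1}=I+O(\varepsilon_h)$. Taking determinants gives $e\ell_{h-1}/\ell_h=1+O(\varepsilon_h)$. The $\varepsilon_h$ grow geometrically, and therefore
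$$
\ell_h=e^h\ell_0\{1+O(\varepsilon_h)\}.
$$

Row $i$ belongs to the window at level $h$, so $\ell_h^2Q(\hat Z_i)=e^{2h}Q(Z_i)+O(\varepsilon_h)$. Also $e^{2h}Q(Z_i)\lesssim1$. Hence $Q(M_0\hat Z_i)=Q(Z_i)+O(\varepsilon_he^{-2h})$. Combining this with (3) and (S15) gives
$$
|e^{-2\hat r_i}-e^{-2r_i}|\lesssim\varepsilon_he^{-2h} \tag{S16}
$$
for every admissible $h\le r_i$, including $h=0$.

Put $r_*=\min(r_i,R_\star)$ and $\hat r_*=\min(\hat r_i,R_\star)$. If $\kappa=4$, take $h=0$. If $\kappa<4$, take $h=\max(0,\lfloor r_*-C\rfloor)$. This level is admissible for large $C$, because $r_i\le R$ and $\varepsilon_h=e^{-\kappa(R_\star-h)/2}$. In both cases, (S16) implies
$$
|e^{-2\hat r_*}-e^{-2r_*}|\le Ce^{-2r_*}e^{-\kappa(R_\star-r_*)/2}.
$$
If the relative error is at most $1/2$, taking logarithms proves the depth bound. Otherwise, both $r_*$ and $\hat r_*$ lie within a constant of $R_\star$, and the bound again holds.

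Finally, let $0<r_i\le R_\star-C$. Since $|\vec Z_i|\asymp\tanh r_i$, equation (S15) bounds the angle between the true and fitted directions by $C\varepsilon_0/\tanh r_i$. Moving first radially and then along the sphere of radius $r_i$ gives
$$
d(g\hat z_i,z_i)\lesssim\varepsilon_0(e^{\kappa r_i/2}+e^{r_i}).
$$
This proves the position bound when $\kappa\ge2$. For $r_i=0$, it is the depth bound. The proof for columns is identical. ∎

**Proof of Corollary 6.1.** If $p\ge6$, then $\kappa=4$ and $R_\star-R\to\infty$. Apply Theorem 6.1. If $p\le5$, then $\varepsilon_0\mathcal J(R)^{-1/2}\to\infty$, polynomially for $p\le4$ and at rate $\sqrt{\log m}$ for $p=5$. Apply Theorem 6.2 with $r'=R$ and with $R-r$ diverging sufficiently slowly. ∎

**Proof of Theorem 6.3(a).** Lemma S3.1 bounds the size. For the power, let $\theta\in\Theta_R$, and suppose that $\mathcal E$ holds and that some $\hat\theta\in\mathcal S\cap\Theta_\infty$ exists. Carry out Steps 1 and 2 of Proposition S4.1 with $h=0$, using each $I_a$ twice to form templates.

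If $D_T\le c_1$, both the true and fitted vectors are near their sites by (S7). The true vectors have $Q\gtrsim e^{-2R}$, and the fitted vectors are null. Lemma S2.3 gives $\Gamma(\eta_T)\gtrsim e^{-2R}$ and $\Gamma(\hat\eta_T)=0$. Taylor's theorem and (S8) yield
$$
\Bigl\langle\nabla\Gamma(\tilde\eta_T),\frac{P_T-\hat P_T}{H'(\tilde\eta_T)}\Bigr\rangle\ge ce^{-2R}-CD_T^2.
$$
By the first part of (S8), this inequality also holds when $D_T>c_1$, after enlarging $C$. Averaging over free templates and using (S9) gives $e^{-2R}\lesssim\varepsilon_0^2$. This contradicts the assumed upper bound on $R$, so the test rejects on $\mathcal E$. ∎
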